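\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Dimension-free approximation power of two-layer neural networks on homogeneous and heterogeneous reaction-diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solutions of the Fisher--KPP equation in $d$ dimensions are known to be approximable within $\eps$ by three-layer networks with order $\eps^{-d}$ neurons. Existing bounds that avoid this dependence on $d$ assume that the data of the equation are themselves close to small networks.

We show that no such assumption is needed on interior sets of bounded Euclidean diameter. In homogeneous media, and in a class of smooth heterogeneous media, every solution with values in $[0,1]$ is uniformly approximated by a two-layer network with $\eps^{-2-o(1)}$ neurons, for any smooth non-polynomial activation. The bound does not depend on the dimension or on the initial and boundary data. The exponent $2$ is optimal among networks of any depth and activation. For ReLU we obtain $\eps^{-3-o(1)}$ neurons.

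For steady states in media that are only Lipschitz, a dimension-free bound still exists, and its exact order is $\exp(\Theta(1/\eps))$.
\end{abstract}

\section{Introduction}
Reaction-diffusion equations describe quantities that disperse and grow at the same time. The standard example is the Fisher--KPP equation, which couples diffusion with logistic growth and is used to model invasions and tumors. When a population is structured by many traits, the variable $x$ has many coordinates and mesh-based methods become impractical. Neural networks are then a natural choice, and one wants to know how many neurons they need.

Feng \cite{feng} studied this question for smooth steady states with bounded gradient. The main theorems of \cite{feng} give a two-layer network with $O(1/\eps)$ neurons in one dimension and a three-layer ReLU network in higher dimensions. The latter is built on a grid and has order $\eps^{-d}$ neurons. The equation enters these results only through the Lipschitz constant of the solution.

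This paper uses the smoothing effect of the equation to remove the dimension from the bound. We consider all solutions with values in $[0,1]$ at a fixed positive time. The error is measured in the uniform norm on a set of bounded Euclidean diameter. If the domain has a boundary, the set stays at a distance of order $\sqrt d$ from it, which is the distance a diffusing particle travels in unit time. The worst case over all dimensions and all solutions is as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Medium & Sufficient (two layers) & Necessary (any depth and activation)\\
\midrule
homogeneous or smooth & $\eps^{-2-o(1)}$ (Theorem \ref{thm:main}) & $c_0\eps^{-2}$ (Theorem \ref{thm:lower})\\
Lipschitz & $\exp(C/\eps)$ (Theorem \ref{thm:rough}) & $\exp(c_0/\eps)$ (Theorem \ref{thm:rough})\\
\bottomrule
\end{tabular}
\end{center}

The first upper bound is for smooth activations and becomes $\eps^{-3-o(1)}$ for ReLU. When the diffusion coefficient varies in space we treat steady states, as \cite{feng} does. We also show that neither of the two geometric conditions can be dropped.

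\section{Related works}
In 1993, Barron \cite{barron} proved that $O(\eps^{-2})$ neurons suffice in $L^2$ for functions whose Fourier transform has a finite first moment. In 1996, Mhaskar \cite{mhaskar} obtained much faster rates for analytic functions, with constants and exponents that deteriorate with $d$; see the survey of Pinkus \cite{pinkus}. In 2019, Safran, Eldan and Shamir \cite{ses} showed that radial Lipschitz functions on the unit ball admit two-layer approximations of width $\exp(\mathrm{poly}(1/\eps))$, independently of $d$.

For semilinear heat equations, Hutzenthaler, Jentzen, Kruse and Nguyen \cite{hjkn} constructed deep networks of size polynomial in $d$ and $1/\eps$, provided the initial data have such approximations. Mukhammadiev and Salimova \cite{ms} recently treated residual networks. For two-layer networks, E and Wojtowytsch \cite{ew} and Chen, Lu and Lu \cite{cll} studied equations with data in Barron spaces. In 2026, Chen, Huang, Yang and Zhou \cite{chyz} obtained $O(\eps^{-2})$ cosine neurons in Sobolev norms for linear elliptic equations with a Barron source. Their constant is dimension-free when the coefficients are small Barron perturbations of constants. Choi et al.\ \cite{choi} and Ji and Wang \cite{jw} developed parabolic theories with Barron data. Wojtowytsch \cite{woj} showed that Barron boundary values need not have a Barron harmonic extension.

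The positive results in these works transfer approximability from the data to the solution. They cover norms and large domains that we do not. In our results the data are arbitrary, and approximability is produced by the equation. To our knowledge, no dimension-free bound of this kind was known.

Several of our tools are borrowed. Proposition \ref{prop:high}(a) is the greedy tensor approximation of de la Vega, Kannan, Karpinski and Vempala \cite{vkkv}; see also \cite{erv}. Selecting directions from a gradient covariance matrix is the active subspace idea \cite{cdw}, which De, Mossel and Neeman \cite{dmn} used for Gaussian smoothings of bounded functions. Lemma \ref{lem:heat}(c) is Hamilton's estimate \cite{hamilton}. Proving analyticity with powers of a single cutoff follows Kato \cite{kato}. The main new step is Lemma \ref{lem:directions}: outside a subspace of bounded dimension, a solution of the nonlinear equation has an arbitrarily large radius of analyticity.

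\section{Problem Setup}

\subsection{Domain decomposition}
In place of a grid we use an orthogonal decomposition $x=y+z$, with $y\in V$ and $z\in V^\perp$. The subspace $V$ depends on the solution and has bounded dimension. We expand the solution in a Fourier series in $y$ and a short Taylor series in $z$.

Throughout, $|\cdot|$ is the Euclidean norm of a vector or tensor, so that $|\nabla^ku|^2=\sum_{i_1,\dots,i_k}(\partial_{i_1}\cdots\partial_{i_k}u)^2$. The closed ball of radius $R$ about the origin is $B_R$, and $\partial_\theta=\theta\cdot\nabla$. We write
\[
\cL=\partial_t-\Delta,\qquad P_tg(x)=\E\, g(x+\sqrt{2t}\,Z),
\]
where $Z$ is a standard Gaussian vector in $\R^d$.

\subsection{Neural Network Approximation Power Theorems}
A \emph{two-layer network with $N$ neurons} is a function $h(x)=a_0+\sum_{j=1}^Na_j\sigma(w_j\cdot x+s_j)$, with no restriction on the size of the weights. We call the activation $\sigma$ \emph{smooth} if it is $C^\infty$ and not a polynomial. Examples are $\tanh$, the logistic function, softplus and $\cos$.

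For lower bounds, a \emph{network of first-layer width $N$} is any function $h(x)=\Phi(Wx)$ with $W\in\R^{N\times d}$ and $\Phi$ arbitrary. This includes all layered networks with $N$ neurons in the first hidden layer. The next two propositions are proved in the Appendix.

\begin{proposition}[1D approximation]\label{prop:one}
(a) If $\sigma$ is smooth, every polynomial of degree at most $k$ is a uniform limit on $[-R,R]$ of two-layer networks with $k+1$ neurons.

(b) Every $g\in C^2[-R,R]$ is within $R^2\max|g''|/(2L^2)$ of a two-layer ReLU network with $L$ neurons.
\end{proposition}

\begin{proposition}[High dimensional approximation]\label{prop:high}
(a) Let $S$ be a tensor of order $k\ge1$ over a Euclidean space $Y$, and let $\kappa>0$. There are $J\le|S|^2/\kappa^2$ unit vectors $\theta_j\in Y$ and numbers $a_j$ with $\sum|a_j|\le|S|^2/\kappa$ such that
\[
\Big|\langle S,z^{\otimes k}\rangle-\sum_{j=1}^Ja_j(\theta_j\cdot z)^k\Big|\le\kappa|z|^k\qquad(z\in Y).
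\]
(b) Let $g(x)=\sum_{k\ge0}\langle T_k,x^{\otimes k}\rangle$ with $|T_k|R^k\le M4^{-k}$, and let $0<\eps\le M$. On $B_R$, the function $g$ is within $\eps$ of a two-layer network with at most $C(M/\eps)^2$ neurons if $\sigma$ is smooth, and at most $C(M/\eps)^3$ neurons for ReLU. The constant $C$ is absolute.
\end{proposition}

\subsection{Reaction-Diffusion Equation}
Let $\Omega\subseteq\R^d$ be open. We study
\begin{equation}\label{eq:kpp}
\partial_tu=\Delta u+b(x)\cdot\nabla u+c(x)\,u(1-u)\qquad\text{in }(0,T)\times\Omega .
\end{equation}
The medium $(b,c)$ is \emph{bounded} if it is measurable and $|b|,|c|\le A_0$. It is \emph{smooth} if, for some $\mathbb C^{d+1}$-valued measure $\mu$,
\[
(b,c)(x)=\int e^{i\xi\cdot x}\,d\mu(\xi),\qquad \int e^{\lambda|\xi|}\,d|\mu|(\xi)\le A(\lambda)\quad\text{for all }\lambda>0 .
\]
Here $A:(0,\infty)\to[1,\infty)$ is a fixed nondecreasing function. A smooth medium is bounded, and
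\begin{equation}\label{eq:coef}
|\nabla^jb|,\ |\nabla^jc|\le j!\,\lambda^{-j}A(\lambda)\qquad(j\ge0,\ \lambda>0).
\end{equation}

\paragraph{Homogeneous Setting}
After rescaling time, $\partial_tu=D\Delta u+ru(1-u)$ becomes \eqref{eq:kpp} with $b=0$ and $c=r/D$. This medium is smooth.

\paragraph{Heterogeneous Setting}
The steady equation
\begin{equation}\label{eq:het}
\nabla\cdot(D(x)\nabla u)+ru(1-u)=0
\end{equation}
is the time-independent case of \eqref{eq:kpp} with $b=\nabla\log D$ and $c=r/D$. The medium is bounded if $\log D$ is bounded and Lipschitz. It is smooth if, for example,
\[
\log D(x)=\sum_ja_j\cos(\xi_j\cdot x+\phi_j),\qquad \sum_j|a_j|\le a,\quad|\xi_j|\le a .
\]
Indeed, the weight $e^{\lambda|\xi|}$ is submultiplicative, so $A(\lambda)=1+a^2e^{\lambda a}+|r|\exp(ae^{\lambda a})$ works. Such a medium may depend on all $d$ coordinates, and $a$ need not be small.

\subsection{Assumptions}
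Fix $R>0$ and $0<\rho\le1$. We assume the following.
\begin{itemize}
\item[(A1)] The function $u$ takes values in $[0,1]$, both $u$ and $\nabla u$ are continuous in $(0,T)\times\Omega$, and \eqref{eq:kpp} holds in the sense of distributions.
\item[(A2)] The time $t_0$ lies in $(\rho,T)$. The compact set $K$ lies in a ball of radius $R$ centered at a point of $K$, and $\dist(K,\R^d\setminus\Omega)>\rho\sqrt d$.
\end{itemize}
No initial or boundary condition is imposed. The distance condition is empty when $\Omega=\R^d$. In a given dimension, every nonempty compact subset of $\Omega$ and every $t_0\in(0,T)$ satisfy (A2) for some $R$ and $\rho$.

In the proofs we translate so that $t_0=0$ and $0\in K\subseteq B_R$, and we put
\[
Q=[-\rho/2,0]\times\{x:\dist(x,K)\le\rho\sqrt d/2\}.
\]
Constants may depend on $R$, $\rho$ and $A$ (or $A_0$), and on any indicated parameters. They never depend on $d$, $\Omega$, $K$ or $u$. In a smooth medium $u$ is $C^\infty$, by interior parabolic regularity.

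\section{Theoretical Analysis of Neural Network's approximation power}
Five lemmas precede the theorems. The first collects standard facts about the heat semigroup.

\begin{lemma}\label{lem:heat}
(a) For a bounded tensor field $v$, $|\nabla P_tv|\le t^{-1/2}\sup|v|$.

(b) For a scalar function with $|g|\le1$, $|\nabla^kP_tg|\le\sqrt{k!}\,(2t)^{-k/2}$.

(c) If $0<g\le1$, then $|\nabla\log P_tg|^2\le t^{-1}\log(1/P_tg)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:heat}]
Put $\tilde g=g(x+\sqrt{2t}Z)$. For a multi-index $\nu$ of order $k$ we have $\partial^\nu P_tg(x)=(2t)^{-k/2}\E[\tilde g\,\mathrm{He}_\nu(Z)]$, and the normalized Hermite polynomials $\mathrm{He}_\nu/\sqrt{\nu!}$ are orthonormal. Bessel's inequality gives
\[
|\nabla^kP_tg|^2=\sum_\nu\frac{k!}{\nu!}(\partial^\nu P_tg)^2\le k!\,(2t)^{-k}\,\E\tilde g^2 .
\]
This proves (b), and summing the case $k=1$ over components proves (a). For a unit vector $\theta$ and $\lambda>0$, Jensen's inequality gives
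\[
\exp\Big(\lambda\frac{\E[\tilde g\,\theta\cdot Z]}{\E\tilde g}\Big)\le\frac{\E[\tilde g\,e^{\lambda\theta\cdot Z}]}{\E\tilde g}\le\frac{e^{\lambda^2/2}}{\E\tilde g}.
\]
Optimizing in $\lambda$ proves (c).
\end{proof}

Let $\alpha,\beta>0$. An \emph{$(\alpha,\beta)$-cutoff} is a continuous function $\zeta:(-\infty,t_*]\times\R^d\to[0,1]$, with compact support in the domain of $u$, that is smooth on $\{\zeta>0\}$ and satisfies $|\nabla\zeta|\le\alpha$ and $|\cL\zeta|\le\beta$ there. Given $\zeta$, we write
\[
[v]_k=\operatorname*{ess\,sup}_{\{\zeta>0\}}\zeta^k|v| .
\]

\begin{lemma}\label{lem:grad}
There is an absolute constant $C_0\ge1$ with the following property. Let $v$ be a tensor field such that, near the support of an $(\alpha,\beta)$-cutoff, $v$ and $\nabla v$ are continuous and $\cL v$ is bounded. For every integer $k\ge0$ and every $\gamma\ge C_0\big(\alpha(k+1)+\sqrt{\beta(k+1)}\big)$,
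\[
[\nabla v]_{k+1}\le C_0\big(\gamma[v]_k+\gamma^{-1}[\cL v]_{k+2}\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:grad}]
Constants in this proof are absolute. Put $\gamma_0=\alpha(k+1)+\sqrt{\beta(k+1)}$, and fix a point $(t_1,x_1)$ with $\zeta_1=\zeta(t_1,x_1)>0$. Let $\varphi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[-1/2,\infty)$. Set $\chi=\varphi((k+2)(\zeta/\zeta_1-1))$. Then
\[
|\nabla\chi|\le C\gamma_0/\zeta_1,\qquad|\cL\chi|\le C\gamma_0^2/\zeta_1^2 .
\]
On the support of $\chi$ we have $\zeta\ge(1-\frac1{k+2})\zeta_1$, so $\zeta^{-j}\le4\zeta_1^{-j}$ for $0\le j\le k+2$. Since $\cL(\chi v)=\chi\cL v-2\nabla\chi\cdot\nabla v+v\cL\chi$, it follows that
\[
|\chi v|\le4\zeta_1^{-k}[v]_k,\qquad
|\cL(\chi v)|\le C\zeta_1^{-k-2}\big([\cL v]_{k+2}+\gamma_0[\nabla v]_{k+1}+\gamma_0^2[v]_k\big).
\]
Extend $\chi v$ by zero and apply Duhamel's formula on $[t_1-\zeta_1^2/\gamma^2,t_1]$. As $\chi=1$ near $(t_1,x_1)$, Lemma \ref{lem:heat}(a) gives
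\[
\zeta_1^{k+1}|\nabla v(t_1,x_1)|\le4\gamma[v]_k+C\gamma^{-1}\big([\cL v]_{k+2}+\gamma_0[\nabla v]_{k+1}+\gamma_0^2[v]_k\big).
\]
Take the supremum over $(t_1,x_1)$. The quantity $[\nabla v]_{k+1}$ is finite, so it can be absorbed on the left when $\gamma\ge2C\gamma_0$.
\end{proof}

The next lemma reduces analyticity with radius $\Lambda$ to finitely many inequalities. Let $\partial$ denote either $\nabla$ or $\partial_\theta$ for a fixed unit vector $\theta$. Given a cutoff and $\Lambda>0$, put
\[
m_k=\frac{[\partial^ku]_k}{k!},\qquad g_k=\frac{[\nabla\partial^{k-1}u]_k}{k!}\quad(k\ge1),\qquad \omega_k=\frac{\Lambda^{-k}}{(k+1)^2}.
\]
Then $m_0\le\omega_0$, and $m_k\le g_k$ for $k\ge1$.

\begin{lemma}\label{lem:induction}
There is an absolute constant $C_1$ with the following property. Consider a smooth medium, an $(\alpha,\beta)$-cutoff and a number $G\ge\max(1,g_1)$. Suppose that $C_1\alpha\Lambda\le1$ and that $k_0$ is an integer with
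\begin{equation}\label{eq:k0}
k_0\ge C_1\big(\beta\Lambda^2+\Lambda A(4\Lambda)(1+\Lambda G)\big).
\end{equation}
If $m_1\le\omega_1$ and $g_k\le\omega_k$ for $2\le k\le k_0$, then $m_k\le\omega_k$ for all $k$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:induction}]
Constants in this proof are absolute. Write $a=A(4\Lambda)$. By \eqref{eq:coef}, $|\partial^jb|$ and $|\partial^jc|$ are at most $a\,j!\,\omega_j$. We also have
\[
\sum_{j=0}^k\omega_j\omega_{k-j}\le16\,\omega_k,\qquad\omega_k\le4\Lambda\,\omega_{k+1}.
\]
Let $k\ge k_0$ and suppose that $g_j\le\omega_j$ for $2\le j\le k$. Apply $\partial^k$ to $\cL u=b\cdot\nabla u+cu-cu^2$. The Euclidean norm is multiplicative on tensor products and invariant under permutations of indices. Hence the Leibniz rule and the Cauchy--Schwarz inequality give
\begin{align*}
\frac{[\cL\partial^ku]_{k+2}}{k!}
&\le a(k+1)g_{k+1}+a\sum_{j=1}^{k-1}(k-j+1)\omega_j\omega_{k-j+1}+aG\omega_k+(16+16^2)a\omega_k\\
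&\le Ca(k+1)(1+\Lambda G)(g_{k+1}+\omega_{k+1}).
\end{align*}
Use Lemma \ref{lem:grad} with $v=\partial^ku$ and $\gamma=(k+1)/(16C_0\Lambda)$. This choice is allowed if $C_1$ is large, because $\alpha\Lambda\le1/C_1$ and $\beta\Lambda^2\le(k+1)/C_1$. After division by $(k+1)!$ we obtain
\[
g_{k+1}\le\frac{\omega_{k+1}}4+\frac{C\Lambda a(1+\Lambda G)}{k+1}(g_{k+1}+\omega_{k+1}).
\]
For large $C_1$ the last fraction is at most $1/4$, by \eqref{eq:k0}. Since $g_{k+1}$ is finite, $g_{k+1}\le\omega_{k+1}$. This completes the induction.
\end{proof}

\begin{lemma}\label{lem:analytic}
In a bounded medium, $|\nabla u|\le C$ on $Q$. In a smooth medium there is $\delta=\delta(\rho,A)\in(0,\rho]$ such that
\[
|\nabla^ku|\le k!\,\delta^{-k}\quad\text{on }Q,\qquad k\ge0 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:analytic}]
For $(t_*,x_*)\in Q$, the function
\[
\zeta(t,x)=\Big(1-\frac{2(t_*-t)}\rho-\frac{4|x-x_*|^2}{\rho^2d}\Big)_+,\qquad t\le t_*,
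\]
is a $(4/\rho,10/\rho^2)$-cutoff with $\zeta(t_*,x_*)=1$. Lemma \ref{lem:grad} with $k=0$ gives
\[
[\nabla u]_1\le C_0\gamma+C_0A_0\gamma^{-1}([\nabla u]_1+1).
\]
Choosing $\gamma$ large yields $[\nabla u]_1\le G$ for some $G=G(\rho,A_0)\ge1$. This is the first claim.

For the second, apply Lemma \ref{lem:induction} with $\partial=\nabla$, $k_0=1$ and $\Lambda=\delta$. All its hypotheses hold when $\delta$ is small, since $m_1\le G$ and $\omega_1=1/(4\delta)$.
\end{proof}

The radius $\delta$ may be much smaller than $R$. This is caused by the nonlinearity: even the explicit Fisher front $(1+e^{x_1/\sqrt6-5t/6})^{-2}$ has complex poles. The next lemma shows that only boundedly many directions are affected.

\begin{lemma}\label{lem:directions}
Let the medium be smooth and let $\Lambda\ge1$. There is an integer $p=p(\Lambda,R,\rho,A)\ge4(R+1)^2/\rho^2$ with the following property. If $d>p$, there is a subspace $V\subset\R^d$ of dimension $p$ such that
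\[
|\partial_\theta^ku(0,x)|\le k!\,(2/\Lambda)^k
\]
for all $k\ge0$, all $x\in B_R$ and all unit vectors $\theta\perp V$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:directions}]
The integer $p$ is chosen at the end, and no constant below depends on $p$ or $\theta$. Put
\[
s=\frac{\rho^2}{96},\qquad q(x)=\frac{4|x|^2}{\rho^2d},\qquad Q'=[-s,0]\times\{q\le1\}\subseteq Q .
\]
On $Q'$ we have $\Delta q=8/\rho^2$ and $|\nabla q|^2\le16/(\rho^2d)$.

\emph{(1) The subspace.} Extend $\nabla u(-s,\cdot)$ from the ball $\{q\le1\}$ to a continuous vector field $F$ on $\R^d$ with $|F|\le1/\delta$. The positive semidefinite matrix
\[
\Sigma=P_s(FF^{\top})(0)+\int\xi\xi^{\top}\,d|\mu|(\xi)
\]
has trace at most $C$. Let $V$ be spanned by its $p$ leading eigenvectors, and fix a unit vector $\theta\perp V$. Then $\theta^\top\Sigma\theta\le C/p$. With $g=(\delta\,\theta\cdot F)^2\in[0,1]$, this and the Cauchy--Schwarz inequality give
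\begin{equation}\label{eq:small}
P_sg(0)\le C/p,\qquad|\partial_\theta b|^2+|\partial_\theta c|^2\le C/p\quad\text{on }\R^d .
\end{equation}

\emph{(2) A majorant for $w=\partial_\theta u$.} Differentiating \eqref{eq:kpp} gives
\[
\cL w=b\cdot\nabla w+c(1-2u)w+\partial_\theta b\cdot\nabla u+u(1-u)\,\partial_\theta c .
\]
By Young's inequality, \eqref{eq:small} and Lemma \ref{lem:analytic},
\[
\cL(w^2)=2w\cL w-2|\nabla w|^2\le C_2(w^2+1/p)\quad\text{on }Q'.
\]
To control the lateral boundary we use $\Psi=\exp\big(d\,(q-1+24(t+s)/\rho^2)\big)$. On $Q'$,
\[
\cL\Psi=\big(24d/\rho^2-d\,\Delta q-d^2|\nabla q|^2\big)\Psi\ge0 .
\]
Moreover $\Psi\ge1$ where $q=1$, and $\Psi\le e^{-d/4}\le4/p$ where $q\le1/2$. The maximum principle on $Q'$ gives
\[
e^{-C_2(t+s)}(w^2+1/p)\le\delta^{-2}(P_{t+s}g+\Psi)+1/p .
\]
Set $H=\frac12P_{t+s}(g+1/p)$, so that $\frac1{2p}\le H\le1$. We have shown that
\begin{equation}\label{eq:major}
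w^2\le CH\quad\text{on }[-s,0]\times\{q\le1/2\}.
\end{equation}

\emph{(3) A cutoff adapted to $H$.} Let $\ell=\log(2p)$. Lemma \ref{lem:heat}(c) and $\cL H=0$ give
\begin{equation}\label{eq:logH}
\cL\log H=|\nabla\log H|^2\le2\ell/s\qquad(-s/2\le t\le0).
\end{equation}
Define $\zeta=0$ for $t<-s/2$, and
\[
\zeta=\Big(1-\frac{2\log(2pH)}{\ell}-2q+\frac{2t}s\Big)_+\qquad(-s/2\le t\le0).
\]
Each of the last three terms is nonpositive. So on $\{\zeta>0\}$ we have $H<(2p)^{-1/2}$, $q<1/2$ and $t>-s/2$. By \eqref{eq:logH} and $d>p$, the function $\zeta$ is an $(\alpha,\beta)$-cutoff with
\[
\alpha=C\ell^{-1/2},\qquad\beta=6/s+16/\rho^2 .
\]
In particular $\alpha\to0$ as $p\to\infty$, while $\beta$ stays fixed. For $x\in B_R$, \eqref{eq:small} and \eqref{eq:logH} give $\log(2pH(0,x))\le C+C\sqrt\ell$, and also $q(x)\le C/p$. Hence $\zeta(0,x)\ge1/2$ on $B_R$ when $p$ is large.

\emph{(4) Conclusion.} We apply Lemma \ref{lem:induction} with this cutoff, $\partial=\partial_\theta$ and $G=1/\delta$. An integer $k_0$ satisfying \eqref{eq:k0} can be fixed independently of $p$. By \eqref{eq:major}, $m_1\le Cp^{-1/4}$. By \eqref{eq:kpp}, \eqref{eq:coef} and Lemma \ref{lem:analytic}, $|\cL\partial_\theta^ku|\le C(k)$ on $Q$. Lemma \ref{lem:grad} therefore gives
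\[
m_{k+1}\le g_{k+1}\le C(k)\,(\gamma m_k+1/\gamma)\qquad\text{for all }\gamma\ge C(k).
\]
By induction on $k$, each of $g_2,\dots,g_{k_0}$ tends to zero as $p\to\infty$, uniformly in $d$, $u$ and $\theta$. For large $p$ all hypotheses of Lemma \ref{lem:induction} hold. Thus $\zeta^k|\partial_\theta^ku|\le k!\,\Lambda^{-k}$ for all $k$, and the lemma follows from $\zeta(0,x)\ge1/2$.
\end{proof}

\subsection{Approximation of Fisher-KPP Equation}
We treat homogeneous and smooth media first, and then media that are only bounded. In each case the upper bound is followed by a lower bound.

\subsubsection{Approximation in homogeneous and smooth heterogeneous media}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let the medium be smooth. For every $\eta>0$ there is a constant $C=C(\eta,R,\rho,A)$, independent of $d$ and $u$, such that for every $\eps\in(0,1)$ some two-layer network $h$ satisfies
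\[
\sup_{x\in K}|u(t_0,x)-h(x)|\le\eps
\]
and has at most
\[
C\eps^{-2-\eta}\ \text{ neurons if $\sigma$ is smooth},\qquad C\eps^{-3-\eta}\ \text{ neurons if $\sigma$ is ReLU}.
\]
If $R\le\delta(\rho,A)/4$, one may take $\eta=0$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $R\le\delta/4$, then $\{0\}\times B_R\subseteq Q$. By Lemma \ref{lem:analytic}, $u(0,\cdot)$ equals its Taylor series on $B_R$, and Proposition \ref{prop:high}(b) applies with $M=1$. This proves the last statement.

For general $R$ we may assume that $\eta$ is small. Write $X\preceq Y$ if $X\le C_\eta\eps^{-C\eta}Y$, where $C_\eta$ may depend on $\eta$ but $C$ does not. Put
\[
n=\lceil\eta\log(1/\eps)\rceil,\qquad\Lambda=\max(1,2Re^{1/\eta}).
\]
Then $E^n\preceq1$ for every constant $E$ independent of $\eta$. Let $p$ be given by Lemma \ref{lem:directions}. It depends on $\eta$ but not on $\eps$. If $d>p$, take $V$ from that lemma and put $K_V=V\cap B_R$. If $d\le p$, put $V=\R^d$ and $K_V=K$.

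\emph{(1) Taylor expansion in $V^\perp$.} Write $x\in K$ as $y+z$ with $y\in K_V$ and $z\in V^\perp$. The segment from $y$ to $x$ lies in $B_R$. Let $T_k(y)$ be the restriction of the tensor $\nabla^ku(0,y)/k!$ to $V^\perp$. Lemma \ref{lem:directions} gives
\[
\Big|u(0,x)-\sum_{k<n}\langle T_k(y),z^{\otimes k}\rangle\Big|\le(2R/\Lambda)^n\le\eps .
\]
If $V=\R^d$, only the term $k=0$ is present and the left side is zero.

\emph{(2) Fourier expansion in $V$.} Let $U$ be the open $\rho/2$-neighborhood of $K_V$ in $V$. In both cases $\{0\}\times U\subseteq Q$, so Lemma \ref{lem:analytic} gives
\[
|\nabla_y^jT_k|\le\frac{(k+j)!}{k!}\,\delta^{-k-j}\le j!\,(2/\delta)^{k+j}\quad\text{on }U .
\]
By mollifying an indicator function, choose $\chi\in C_c^\infty(U)$ with $\chi=1$ on $K_V$ and $|\nabla^j\chi|\le C(j,p)$. Expand $\chi T_k$ in a Fourier series on the centered cube of side $2\pi(R+1)$ in $V$. For every $j$, the coefficient with index $\nu\in\mathbb Z^{\dim V}$ has norm at most $C(j,p)(2/\delta)^k(1+|\nu|)^{-j}$.

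Keep the indices with $|\nu|_\infty\le\eps^{-\eta/p}$. There are at most $3^p\eps^{-\eta}$ of them. Choose $j$ with $\eta(j-p)/p\ge2$. The discarded terms, multiplied by $R^k$ and summed over $k<n$, are then $\preceq\eps^2$. Since $\eta$ is small, $u(0,\cdot)$ is within $C_\eta\eps$ on $K$ of a real sum
\[
\sum_{i=1}^I\cos(\xi_i\cdot y+\phi_i)\,\langle S_i,z^{\otimes k_i}\rangle,\qquad \xi_i\in V,\quad k_i<n,\quad I,\ |\xi_i|,\ |S_i|\preceq1 .
\]

\emph{(3) Tensor approximation.} Apply Proposition \ref{prop:high}(a) on $V^\perp$ to each $S_i$ with $k_i\ge1$, taking $\kappa=\eps/(I(1+R)^n)$. This adds an error of at most $\eps$, and $1/\kappa\preceq\eps^{-1}$. For $\xi\in V$ and $\theta\in V^\perp$ we have $\xi\cdot y=\xi\cdot x$ and $\theta\cdot z=\theta\cdot x$. After relabeling, the approximation becomes
\[
\sum_{j=1}^Ja_j\cos(\xi_j\cdot x+\phi_j)(\theta_j\cdot x)^{k_j},\qquad|\theta_j|\le1,\quad J\preceq\eps^{-2},\quad\sum_j|a_j|\preceq\eps^{-1}.
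\]

\emph{(4) Reduction to cosines.} For $k<n$, multiply $t^k$ by a fixed smooth function that equals $1$ on $[-R,R]$ and is supported in $[-R-1,R+1]$. The $j$th derivative of the product is at most $C(j)(2R+2)^k$. As in step (2), we obtain a trigonometric polynomial that approximates $t^k$ on $[-R,R]$ with error $\preceq\eps^3$. Its number of terms, its frequencies and its coefficients are all $\preceq1$.

Substituting these polynomials for the powers adds an error $\preceq\eps^2$. A product of two cosines is a sum of two cosines. Hence $u(0,\cdot)$ is within $C_\eta\eps$ on $K$ of
\begin{equation}\label{eq:cos}
\sum_{j=1}^{J'}a_j'\cos(w_j\cdot x+\phi_j'),\qquad J'\preceq\eps^{-2},\quad\sum_j|a_j'|\preceq\eps^{-1},\quad|w_j|\preceq1 .
\end{equation}

\emph{(5) Change of activation.} Each nonconstant cosine in \eqref{eq:cos} is a function of the single variable $w_j\cdot x/|w_j|\in[-R,R]$. It is within $\eps^3$ of its Taylor polynomial of degree $\lceil C(1+|w_j|+\log(1/\eps))\rceil\preceq1$. For smooth $\sigma$, Proposition \ref{prop:one}(a) then gives a network with $\preceq\eps^{-2}$ neurons.

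For ReLU, use $L$ neurons for each cosine. By Proposition \ref{prop:one}(b) the added error is $\preceq\eps^{-1}L^{-2}$. It is at most $\eps$ for some $L\preceq\eps^{-1}$, which gives $\preceq\eps^{-3}$ neurons.

In both cases the total error is at most $C_\eta\eps$. Rescaling $\eps$ and $\eta$ finishes the proof.
\end{proof}

\textit{Note: If the constant may depend on $d$, one can take $V=\R^d$ and omit steps (3) and (4). This gives $C(d,\eta)\eps^{-\eta}$ smooth neurons or $C(d,\eta)\eps^{-1/2-\eta}$ ReLU neurons. On interior sets these are below the bounds of \cite{feng} in every dimension, including $d=1$. Fixed-dimension rates of this type are classical \cite{mhaskar,pinkus}. The content of Theorem \ref{thm:main} is its uniformity in $d$.}

\medskip
The lower bounds use steady states on a ball. Let $b$ and $c\ge0$ be $C^\infty$, and prescribe $C^\infty$ boundary values in $[1/2,1]$. The constants $1/2$ and $1$ are a subsolution and a supersolution, so a classical steady state exists between them \cite{sattinger}. It is unique in this range by the maximum principle, because $u(1-u)$ is decreasing on $[1/2,1]$. We call it \emph{the} steady state with these boundary values.

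\begin{theorem}\label{thm:lower}
Fix $r\ge0$, $R$ and $\rho$. There is $c_0>0$ such that the following holds for all small $\eps$. In some dimension $d$, there is a solution of $\Delta u+ru(1-u)=0$ satisfying (A1) and (A2) with $K=B_R$, such that every network within $\eps$ of $u$ on $B_R$ has first-layer width at least $c_0\eps^{-2}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $d=2n$ and write $x=(x',x'')\in\R^n\times\R^n$. Let $\Omega$ be the open ball of radius $R_*>R$ about the origin, and put
\[
\psi(x)=\tanh\frac{|x'|^2-|x''|^2}{R_*}.
\]
Let $u$ be the steady state with boundary values $\frac34+\frac14\psi$. By uniqueness, $u$ depends only on $|x'|$ and $|x''|$. Put $\bar u(x',x'')=u(x'',x')$ and $w=u-\bar u$. Then
\[
\Delta w=r(u+\bar u-1)\,w,\qquad0\le u+\bar u-1\le1 .
\]
Also $w=0$ where $|x'|=|x''|$, and $w=\psi/2$ on $\partial\Omega$.

On $\Omega_+=\Omega\cap\{|x'|>|x''|\}$ we have $x\cdot\nabla\psi\ge0$. Since $|x'|^2-|x''|^2$ is harmonic, we also have $\Delta\psi=-8\psi(1-\psi^2)|x|^2/R_*^2\ge-8\psi$ there. Hence the function
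\[
w_0=\tfrac12e^{\lambda(|x|^2/R_*^2-1)}\psi,\qquad\lambda=\frac{(8+r)R_*^2}{2d},
\]
satisfies $\Delta w_0\ge(2\lambda d/R_*^2-8)w_0=rw_0\ge r(u+\bar u-1)w_0$ on $\Omega_+$. It equals $w$ on $\partial\Omega_+$, so $w\ge w_0$ on $\Omega_+$.

Let $h(x)=\Phi(Wx)$ have first-layer width less than $n$. The kernel of $W$ contains unit vectors $(\theta',0)$ and $(0,\theta'')$, so $h(R\theta',0)=h(0,R\theta'')$. On the other hand, $u(R\theta',0)-u(0,R\theta'')=w(R\theta',0)$. Therefore
\begin{equation}\label{eq:lower}
\sup_{B_R}|u-h|\ge\tfrac14e^{-\lambda}\tanh(R^2/R_*).
\end{equation}
Take $R_*=R+2\rho\sqrt d$. Then (A2) holds, $\lambda$ is bounded, and the right side is at least $c_1/\sqrt d$ for a constant $c_1>0$. It remains to choose the largest even $d$ with $c_1/\sqrt d>\eps$.
\end{proof}

\textit{Note: Estimate \eqref{eq:lower} shows that both geometric conditions in (A2) are needed. If $R_*=2R$ is fixed, or if $R=d^{1/4}$ and $R_*=3\sqrt d$, then a fixed accuracy requires $d/2$ neurons. If $R$ is fixed and $R_*=d^a$ with $0<a<1/2$, the exponent of $1/\eps$ is at least $1/a>2$.}

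\subsubsection{Approximation in Lipschitz heterogeneous media}

\begin{theorem}\label{thm:rough}
(a) Assume (A1) and (A2), let the medium be bounded, and let $\sigma$ be smooth or ReLU. For every $\eps\in(0,1)$, the function $u(t_0,\cdot)$ is within $\eps$ on $K$ of a two-layer network with at most $\exp(C/\eps)$ neurons, where $C=C(R,\rho,A_0)$.

(b) Fix $r>0$, $0<\kappa\le1$, $R$ and $\rho$. There is $c_0>0$ such that the following holds for all small $\eps$. In some dimension $d$, there are a positive $D\in C^\infty(\R^d)$ with $|\log D|\le\kappa$ and $|\nabla\log D|\le\kappa$, and a solution $u$ of \eqref{eq:het} satisfying (A1) and (A2) with $K=B_R$, such that every network within $\eps$ of $u$ on $B_R$ has first-layer width at least $\exp(c_0/\eps)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
(a) Choose a smooth $\chi:(-\infty,0]\times\R^d\to[0,1]$ that is supported in $Q$, equals $1$ on $\{0\}\times K$, and satisfies $|\nabla\chi|+|\cL\chi|\le C$. If $\rho\sqrt d\ge4R$, a fixed function of $t$ and $4|x|^2/(\rho^2d)$ will do. Otherwise $d$ is bounded in terms of $R$ and $\rho$, and we mollify an indicator function.

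By Lemma \ref{lem:analytic}, $|\cL(\chi u)|\le C_3$. Put $s=\eps/(2C_3)$ and $g=(\chi u)(-s,\cdot)$. Duhamel's formula gives $|u(0,\cdot)-P_sg|\le\eps/2$ on $K$. By Lemma \ref{lem:heat}(b), $P_sg$ equals its Taylor series, and its coefficients $T_k=\nabla^kP_sg(0)/k!$ satisfy
\[
4^kR^k|T_k|\le\Big(\frac{(8R^2/s)^k}{k!}\Big)^{1/2}\le e^{4R^2/s}.
\]
Apply Proposition \ref{prop:high}(b) with $M=e^{4R^2/s}$ and accuracy $\eps/2$.

\medskip
(b) Let $d$ be large. Constants may now depend on $r$ and $\kappa$, and $c_1,c_2$ are positive constants.

\emph{(1) The medium.} Put $s=10^{-6}R^2/\log d$ and
\[
G_1=\{|x|_\infty\ge R/4,\ |x|\le4\sqrt{ds}\},\qquad G_2=\{|x|_\infty\ge R/8,\ |x|\le5\sqrt{ds}\}.
\]
The distance from $G_1$ to the complement of $G_2$ is at least $R/8$. So there is a $C^\infty$ function $F:\R^d\to[0,1]$ with $F=1$ on $G_1$, $F=0$ outside $G_2$, and $|\nabla F|\le16/R$. Let $D=e^{-\kappa'F}$, where $\kappa'=\kappa\min(1,R/16)$. Then $D$ satisfies the stated bounds, $|b|\le1$, and $c=re^{\kappa'F}\in[r,er]$.

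Let $\Omega$ be the open ball of radius $R_*=R+2\rho\sqrt d$ about the origin. Let $u$ and $u_0$ be the steady states with boundary value $1/2$ for the diffusion coefficients $D$ and $1$, respectively. The function $u_0$ is radial and $|\Delta u_0|\le r/4$, so
\begin{equation}\label{eq:u0}
|\nabla u_0(x)|\le\frac{r|x|}{4d}\le Cd^{-1/2}.
\end{equation}
The difference $w=u-u_0$ vanishes on $\partial\Omega$ and solves
\[
-\Delta w-b\cdot\nabla w+r(u+u_0-1)w=(c-r)u(1-u)+b\cdot\nabla u_0 .
\]

\emph{(2) Occupation times.} Let $X$ solve $dX_t=b(X_t)\,dt+\sqrt2\,d\mathsf W_t$, where $\mathsf W$ is a Brownian motion, and let $\tau$ be its exit time from $\Omega$. Inside $\Omega$ the drift of $|X_t|^2$ is at least $2d-2R_*\ge d$. Hence $\E_x\tau\le R_*^2/d\le C$ for all $x\in\Omega$. The Feynman--Kac formula and Jensen's inequality give
\[
1-u(x)=\tfrac12\,\E_x\exp\Big(-\int_0^\tau(cu)(X_t)\,dt\Big)\ge\tfrac12e^{-C}.
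\]
Thus $(c-r)u(1-u)$ lies between two positive constant multiples of $F$. Since $0\le u+u_0-1\le1$ and $s\le1$, the Feynman--Kac formula for $w$ and \eqref{eq:u0} give
\begin{equation}\label{eq:occupation}
c_1\E_x\!\int_0^{\min(\tau,s)}\mathbf 1_{G_1}(X_t)\,dt-\frac C{\sqrt d}\ \le\ w(x)\ \le\ C\,\E_x\!\int_0^\tau\mathbf 1_{G_2}(X_t)\,dt+\frac C{\sqrt d}.
\end{equation}

\emph{(3) Points with a large coordinate.} Let $|x|\le R$ and $x_j\ge R/2$. By Doob's inequality, with probability at least $1-2/9-128s/R^2\ge1/2$ we have
\[
\sqrt2\,|\mathsf W_t|\le3\sqrt{ds}\quad\text{and}\quad\sqrt2\,|\mathsf W_t^j|\le R/8\qquad\text{for all }t\le s .
\]
The drift moves $X$ by at most $s$ during this time. On this event $X$ therefore stays in $G_1\subset\Omega$ up to time $s$. So $w(x)\ge c_1s/2-Cd^{-1/2}$.

\emph{(4) The origin.} Let $X_0=0$. We split the last integral in \eqref{eq:occupation} into three ranges.
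\begin{itemize}
\item For $t\le100s$, the event $X_t\in G_2$ forces $\sqrt2|\mathsf W_t|_\infty\ge R/16$. This has probability at most $2d\exp(-R^2/(102400\,s))\le2/d$.
\item For $100s\le t\le\sqrt d$, Chebyshev's inequality gives $2|\mathsf W_t|^2\ge td$ with probability at least $1-8/d$. In that case $|X_t|\ge\sqrt{td}-t>5\sqrt{ds}$, so $X_t\notin G_2$.
\item By the Markov property, later times contribute at most $\E_0(\tau-\sqrt d)_+\le C\,\mathbb P_0(\tau>\sqrt d)\le Cd^{-1/2}$.
\end{itemize}
Hence $w(0)\le Cd^{-1/2}$. Together with step (3) and \eqref{eq:u0}, this gives
\begin{equation}\label{eq:gap}
u(x)-u(0)\ge\frac{c_2}{\log d}\qquad\text{whenever }|x|\le R\text{ and }\max_jx_j\ge R/2 .
\end{equation}

\emph{(5) The width.} Let $h(x)=\Phi(Wx)$ have first-layer width less than $d/2$. The orthogonal projection $\Pi$ onto $\ker W$ has trace greater than $d/2$, so $\Pi_{jj}\ge1/2$ for some $j$. The point $x=R\,\Pi e_j$ satisfies the conditions in \eqref{eq:gap}, and $h(x)=h(0)$. Thus $\sup_{B_R}|u-h|\ge c_2/(2\log d)$. Taking $d=\lfloor\exp(c_2/(3\eps))\rfloor$ proves (b).
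\end{proof}

\section{Conclusions}
On interior sets of bounded diameter, two-layer networks approximate every Fisher--KPP solution with values in $[0,1]$ using a number of neurons that depends neither on the dimension nor on the data. For smooth activations, the optimal exponent of $1/\eps$ is $2$ in homogeneous and smooth media. Arbitrarily small Lipschitz perturbations of the diffusion coefficient raise the worst case to $\exp(\Theta(1/\eps))$. Additional layers improve neither order.

The following questions remain open:
\begin{enumerate}
\item Determine the optimal exponent for two-layer ReLU networks. Theorems \ref{thm:main} and \ref{thm:lower} place it between $2$ and $3$.
\item Decide whether $\eta=0$ is possible in Theorem \ref{thm:main} for every radius $R$.
\item Treat time-dependent solutions with a variable diffusion coefficient, which are not of the form \eqref{eq:kpp}.
\end{enumerate}

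\begin{thebibliography}{99}
\small
\bibitem{feng} Feng, H. ``Neural Network approximation power on homogeneous and heterogeneous reaction-diffusion equations.'' arXiv:2510.14094 (2025).
\bibitem{barron} Barron, A. R. ``Universal approximation bounds for superpositions of a sigmoidal function.'' IEEE Transactions on Information Theory 39 (1993): 930--945.
\bibitem{mhaskar} Mhaskar, H. N. ``Neural networks for optimal approximation of smooth and analytic functions.'' Neural Computation 8 (1996): 164--177.
\bibitem{pinkus} Pinkus, A. ``Approximation theory of the MLP model in neural networks.'' Acta Numerica 8 (1999): 143--195.
\bibitem{ses} Safran, I., R. Eldan, and O. Shamir. ``Depth separations in neural networks: what is actually being separated?'' arXiv:1904.06984 (2019).
\bibitem{hjkn} Hutzenthaler, M., A. Jentzen, T. Kruse, and T. A. Nguyen. ``A proof that rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear heat equations.'' SN Partial Differential Equations and Applications 1 (2020).
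\bibitem{ms} Mukhammadiev, I., and D. Salimova. ``Residual neural networks overcome the curse of dimensionality for semilinear heat equations.'' arXiv:2609.03626 (2026).
\bibitem{ew} E, W., and S. Wojtowytsch. ``Some observations on high-dimensional partial differential equations with Barron data.'' arXiv:2012.01484 (2020).
\bibitem{cll} Chen, Z., J. Lu, and Y. Lu. ``On the representation of solutions to elliptic PDEs in Barron spaces.'' arXiv:2106.07539 (2021).
\bibitem{chyz} Chen, Z., L. Huang, M. Yang, and S. Zhou. ``Regularity of second-order elliptic PDEs in spectral Barron spaces.'' arXiv:2602.19381 (2026).
\bibitem{choi} Choi, J.-H., H. Lim, J. Seo, Y.-J. Sim, and C. Song. ``Fractional parabolic partial differential equations in anisotropic spectral Barron spaces: regularity and neural approximation.'' arXiv:2607.27781 (2026).
\bibitem{jw} Ji, S., and X. Wang. ``Variable-coefficient parabolic equations and finite-horizon Hamilton--Jacobi--Bellman equations in augmented spectral Barron spaces.'' arXiv:2609.00529 (2026).
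\bibitem{woj} Wojtowytsch, S. ``Elliptic regularity theory in Barron spaces and applications to the Deep Ritz method.'' arXiv:2607.25100 (2026).
\bibitem{vkkv} Fernandez de la Vega, W., R. Kannan, M. Karpinski, and S. Vempala. ``Tensor decomposition and approximation schemes for constraint satisfaction problems.'' Proceedings of the 37th ACM STOC (2005).
\bibitem{erv} Erg\"ur, A. A., J. Rebollo Bueno, and P. Valettas. ``Approximate real symmetric tensor rank.'' arXiv:2207.12529 (2022).
\bibitem{cdw} Constantine, P. G., E. Dow, and Q. Wang. ``Active subspace methods in theory and practice: applications to kriging surfaces.'' SIAM Journal on Scientific Computing 36 (2014): A1500--A1524.
\bibitem{dmn} De, A., E. Mossel, and J. Neeman. ``Robust testing of low dimensional functions.'' Proceedings of the 53rd ACM STOC (2021).
\bibitem{hamilton} Hamilton, R. S. ``A matrix Harnack estimate for the heat equation.'' Communications in Analysis and Geometry 1 (1993): 113--126.
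\bibitem{kato} Kato, K. ``New idea for proof of analyticity of solutions to analytic nonlinear elliptic equations.'' SUT Journal of Mathematics 32 (1996): 157--161.
\bibitem{sattinger} Sattinger, D. H. ``Monotone methods in nonlinear elliptic and parabolic boundary value problems.'' Indiana University Mathematics Journal 21 (1972): 979--1000.
\end{thebibliography}

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Proposition \ref{prop:one}}
Both parts are classical.

(a) A $C^\infty$ function that is not a polynomial has a point $s_0$ at which none of its derivatives vanishes. This is the theorem of Corominas and Sunyer Balaguer; see \cite[Section 3]{pinkus}. For $0\le i\le k$,
\[
\lambda^{-i}\sum_{j=0}^i(-1)^{i-j}\binom ij\sigma(s_0+j\lambda t)\longrightarrow\sigma^{(i)}(s_0)\,t^i\qquad(\lambda\to0),
\]
uniformly for $|t|\le R$. All these expressions use the same $k+1$ neurons $\sigma(s_0+j\lambda t)$, $0\le j\le k$.

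(b) Interpolate $g$ linearly between $L+1$ equally spaced nodes $-R=t_0<\dots<t_L=R$. The error is at most $\frac18(2R/L)^2\max|g''|$. On $[-R,R]$ the interpolant has the form $g(-R)+\sum_{j<L}a_j(t-t_j)_+$. \qed

\subsection{Proof of Proposition \ref{prop:high}}
(a) Start with $S_0=S$. As long as some unit vector $\theta_j$ gives a value $a_j=\langle S_{j-1},\theta_j^{\otimes k}\rangle$ with $|a_j|>\kappa$, put $S_j=S_{j-1}-a_j\theta_j^{\otimes k}$. Then $|S_j|^2=|S_{j-1}|^2-a_j^2$, so $\sum a_j^2\le|S|^2$. Hence the process stops after $J\le|S|^2/\kappa^2$ steps, and $\sum|a_j|\le|S|^2/\kappa$. The stopping condition and homogeneity give the error bound.

(b) By scaling, assume $R=M=1$. The term $k=0$ is the output bias. For $k\ge1$, apply (a) to $T_k$ with $\kappa=2^{-k-1}\eps$. The total error is at most $\eps/2$. Degree $k$ contributes $J_k\le4^{1-k}\eps^{-2}$ terms, so only finitely many degrees occur. The absolute values of the coefficients of degree $k$ sum to at most $2\cdot8^{-k}/\eps$.

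For smooth $\sigma$, Proposition \ref{prop:one}(a) approximates the resulting sum arbitrarily well with $\sum_k(k+1)J_k\le C\eps^{-2}$ neurons. For ReLU, use $L=\lceil1/\eps\rceil$ neurons for each term. By Proposition \ref{prop:one}(b), the added error is at most $\eps^{-1}L^{-2}\sum_kk^28^{-k}\le\eps/2$. The number of neurons is $L\sum_kJ_k\le C\eps^{-3}$. \qed

\end{document}
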